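# Bias and Bias Correction for Incomplete-Data Estimators in Normal Samples with Many Predictors

Claude

*Autonomous unpublished manuscript*

## *Abstract*

A sample can be small relative to the number of variables used to analyze it. We study a fixed number of normal variables that are missing at random (MAR), together with $p$ fully observed normal predictors. The ratio $\kappa=p/n$ need not vanish, but the probability of a complete case must exceed $\kappa$ by a fixed margin. We derive the limiting behavior of maximum likelihood (ML), restricted ML, and multiple imputation estimates of the mean. With nested missing-data patterns they are consistent. For any family of patterns that is not nested, some MAR mechanism makes them all inconsistent at every sufficiently small $\kappa>0$. The bias is of order $\kappa^2$ under ML and of order $\kappa$ under Bayesian imputation with a flat prior on the regression coefficients. In a bivariate example, no prior on the covariance matrix gets both the covariance and the mean right. We then give a matrix version of the familiar $n-1$ correction. It yields $\sqrt n$-consistent estimates of the mean and the residual covariance under every MAR mechanism that satisfies the margin condition. In the bivariate example, some loss of efficiency is unavoidable for any regression-equivariant estimator with this guarantee.

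# 1 INTRODUCTION

Incomplete normal data are usually analyzed by observed-data maximum likelihood (ML), by restricted ML (REML), or by multiple imputation (MI). Following von Hippel (2013), we distinguish *posterior draw (PD) imputation*, which imputes from parameters drawn from a posterior distribution, and *ML imputation*, which imputes from the ML estimate. When values are missing at random (MAR) and the model stays fixed as the sample grows, all these methods are consistent (Rubin 1976, 1987; Wang and Robins 1998).

Less is known when the sample is small. For one normal variable, von Hippel (2013) calculated the biases exactly. Estimates of the mean were unbiased, and the bias of the variance could be removed by adjusting a divisor or a prior. Kim (2004) found the appropriate prior for a regression with one incomplete outcome. For richer settings the evidence comes largely from simulation (Demirtas, Freels, and Yucel 2008; Yuan, Yang-Wallentin, and Bentler 2012; von Hippel 2016).

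Two classical results suggest that means, at least, are safe. If the missing-data patterns are nested (monotone), ML reduces to a sequence of least squares regressions (Anderson 1957). If values are missing completely at random (MCAR), estimated means are unbiased by symmetry (Kackar and Harville 1981). Neither result covers MAR data with nonnested patterns, which is the situation that general-purpose software is meant for.

To study that situation, we let the number $p$ of fully observed predictors be comparable to the number $n$ of cases. Small-sample biases then persist in the limit, where they can be calculated. The regime is also a practical one, since analysts are encouraged to include many auxiliary variables (Collins, Schafer, and Kam 2001; but see Hardt, Herke, and Leonhart 2012). It has been studied for complete-data regression (El Karoui et al. 2013; Sur and Candès 2019) and for missing outcomes whose missingness depends on the predictors alone (Jiang et al. 2022; Celentano and Wainwright 2023). We know of no such analysis for several incomplete variables whose missingness depends on one another.

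We assume that the variables are normal, that the number of incomplete variables is fixed, and that the probability of a complete case exceeds $p/n$ by a fixed margin. Bayesian methods use a flat prior on the regression coefficients. Under these assumptions we find the following.

1. The biases have a single source. A fit that uses one covariance matrix behaves like a population fit that uses another, and the two matrices are related by an explicit formula (Theorem 1).
2. This determines the limiting behavior of ML, REML, and PD estimates. For small $p/n$, the bias of the mean is at most of order $(p/n)^2$ under ML and at most of order $p/n$ under REML and PD (Theorem 2).
3. Reversing the formula gives a corrected estimator. It is $\sqrt n$-consistent for the mean and the residual covariance, whatever the MAR mechanism (Theorem 3).
4. The uncorrected estimates of the mean are consistent under all MAR mechanisms if and only if the patterns are nested. In a bivariate example, no covariance prior can repair the mean while estimating the covariance correctly (Theorem 4).
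5. In that example, no regression-equivariant estimator is both fully efficient under MCAR and uniformly $\sqrt n$-consistent under MAR (Theorem 5).

Our proofs use the leave-one-out method of random matrix theory (Silverstein and Bai 1995), with a stability argument of the kind used for matrix fixed-point equations (Helton, Rashid Far, and Speicher 2007; Ajanki, Erdős, and Krüger 2019). Leverage corrections for quadratic forms in complete data are discussed by Kline, Saggio, and Sølvsten (2020).

# 2 POINT ESTIMATES

We have $n$ independent, identically distributed cases. Each has a fully observed vector $x$ of length $p$, which consists of a constant and $p-1$ jointly normal variables with nonsingular covariance. Each also has $q$ incomplete variables

$$Y=B'x+e,\qquad e\sim N_q(0,\Sigma)\text{ independent of }x. \tag{1}$$

We want to estimate $\mu=E(Y)$, $B$, and $\Sigma$.

The *pattern* $R\subseteq\{1,\dots,q\}$ lists the coordinates of $Y$ that are observed. Values are MAR if $P(R=r\mid x,Y)$ depends only on $x$ and $Y_r$, for every $r$. Let $\kappa=p/n$, and let $f$ be the probability of a complete case.

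**Assumption 1.** Values are MAR. The number $q$ and the positive definite matrix $\Sigma$ are fixed, and the variances of $Y$ are bounded. For a fixed $\delta>0$, we have $f-\kappa\ge\delta$.

Subject to this assumption, $p$, $B$, the distribution of $x$, and the mechanism may change with $n$ in any way. Our bounds are uniform over all such choices.

The condition $f>\kappa$ is needed for ML to exist. If the number of complete cases is between 1 and $p$, the predictors can fit $Y_1+\dots+Y_q$ exactly in those cases, and the likelihood is unbounded.

## 2.1 Observed-data estimators

For a positive definite $q\times q$ matrix $V$, let $V_r$ be the submatrix for pattern $r$. Let $W_r(V)$ be the $q\times q$ matrix that has $V_r^{-1}$ in the rows and columns of $r$, and zeros elsewhere. Each estimator below chooses some $V$ and then fits $B$ by generalized least squares (GLS):

$$S(V)=\min_{B}\frac1n\sum_{i=1}^n (Y_i-B'x_i)'\,W_{R_i}(V)\,(Y_i-B'x_i). \tag{2}$$

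Only observed values enter (2). We call the minimizer $\hat B(V)$, and the resulting estimate of the mean is $\hat\mu(V)=\hat B(V)'\bar x$.

### 2.1.1 Working and effective covariances

The population counterpart of (2), for a positive definite matrix $T$, is

$$m(T)=\min_b E\big[(e-b'x)'W_R(T)(e-b'x)\big]. \tag{3}$$

Call the minimizer $b(T)$, and let $\beta(T)=b(T)'E(x)$. This is the bias in the mean that an infinite sample would have if it were analyzed with covariance $T$. MAR implies $\beta(\Sigma)=0$. Other matrices can give a bias, because they imply the wrong regression of missing values on observed values.

When $p$ is fixed, the sample fit with $V$ approaches the population fit with $V$. When $p$ is comparable to $n$, it approaches the population fit with a different matrix. Define

$$\bar W(T)=E\,W_R(T),\qquad \Phi(T)=T-\kappa\,\bar W(T)^{-1}. \tag{4}$$

**Theorem 1.** *Under Assumption 1, $\Phi$ maps the positive definite matrices one-to-one onto themselves, and $\delta T\preceq\Phi(T)\preceq T$. Uniformly for $T$ in any compact set of positive definite matrices,*

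$$S(\Phi(T))=m(T)+O_P(n^{-1/2}),\qquad \hat\mu(\Phi(T))=\mu+\beta(T)+O_P(n^{-1/2}). \tag{5}$$

*The first two derivatives of the remainders with respect to $T$ are also uniformly $O_P(n^{-1/2})$. Likewise $\{\hat B(\Phi(T))-B\}'x_0=b(T)'x_0+O_P(n^{-1/2})$ for any nonrandom $x_0$ with $x_0'E(xx')^{-1}x_0$ bounded.*

Appendix GLS gives the proof. We call $V=\Phi(T)$ the *working covariance* and $T$ the *effective covariance*.

The difference $T-V$ is a leverage matrix. Each case pulls the fit toward itself, which shrinks its own residual. A variable with fewer observations has its residuals shrunk more. The fit therefore weights the variables as though their covariance were $T$. Even an analyst who knows $\Sigma$, and sets $V=\Sigma$, is in effect using the wrong covariance.

### 2.1.2 ML, REML, and PD estimators

The ML estimate of $\Sigma$ is the $V$ that minimizes

$$\frac1n\sum_i\log\det V_{R_i}+S(V). \tag{6}$$

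The REML estimate minimizes (6) plus $n^{-1}\log\det H(V)$, where $H(V)=n^{-1}\sum_i x_ix_i'\otimes W_{R_i}(V)$ (Patterson and Thompson 1971).

A PD estimator is a single draw from the posterior. With a flat prior on $B$, the posterior of $\Sigma$ is proportional to the prior times the restricted likelihood (Harville 1974). Given a draw $V$, the coefficients are normal with mean $\hat B(V)$ and covariance $\{nH(V)\}^{-1}$. The PD estimate of $\mu$ is the drawn $B'\bar x$.

Unless we say otherwise, the prior density of $\Sigma$ is fixed, positive, continuous, and bounded by a constant times a power of $\|\Sigma\|+\|\Sigma^{-1}\|$. This includes the inverse Wishart priors and every power of $\det\Sigma$.

Let $L(T)=E\log\det T_R+m(T)$. This is the population deviance, which under MAR is minimized at $\Sigma$. Define

$$\begin{aligned}L_{ML}(T)&=L(T)+E\log\det\{I-\kappa W_R(T)\bar W(T)^{-1}\},\\ L_{PD}(T)&=L(T)+\kappa\log\det\bar W(T).\end{aligned}\tag{7}$$

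**Theorem 2.** *Suppose Assumption 1 holds. Let $\hat V$ be the ML, REML, or PD estimate of $\Sigma$, and let $\hat T=\Phi^{-1}(\hat V)$. Write $L_*=L_{ML}$ for ML, and $L_*=L_{PD}$ for REML and PD.*

*(a) With probability tending to one, $\hat T$ lies in a fixed compact set. Moreover $L_*(\hat T)-\min L_*\to0$ in probability, and the estimate of the mean is $\mu+\beta(\hat T)+O_P(n^{-1/2})$.*

*(b) There is a $\kappa_0>0$ such that, for $\kappa\le\kappa_0$, the function $L_*$ has a unique minimizer $T_\kappa$, and $\hat T=T_\kappa+O_P(n^{-1/2})$. In that case*

$$\begin{aligned}\hat\mu_{ML}-\mu&=\kappa^2a_{ML}+O(\kappa^3)+O_P(n^{-1/2}),\\ \hat\mu_{PD}-\mu&=\kappa\, a_{PD}+O(\kappa^2)+O_P(n^{-1/2}),\end{aligned}\tag{8}$$

*and REML has the same expansion as PD. The coefficients are*

$$a_{ML}=\tfrac12\dot\beta\,\mathcal I^{-1}\nabla E\operatorname{tr}\{(W_R\bar W^{-1})^2\},\qquad a_{PD}=-\dot\beta\,\mathcal I^{-1}\nabla\log\det\bar W,$$

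*where $\dot\beta$ is the derivative of $\beta$, $\mathcal I$ is the Hessian of $L$, and all derivatives are taken at $\Sigma$.*

Appendix ML gives the proof, and Table 1 summarizes the results. The prior on $\Sigma$ does not appear in the limit. When the coefficients in (8) are nonzero and $\kappa$ is small, the bias dominates the sampling error once $p\gg n^{1/2}$ under PD, but only once $p\gg n^{3/4}$ under ML.

ML owes this advantage to a defect. It underestimates $\Sigma$ by about $\kappa\bar W^{-1}$, which nearly cancels the leverage term in (4). REML and PD adjust for that underestimate, and in doing so they give up the cancellation.

### 2.1.3 A corrected ML-like estimator

Theorem 1 suggests that we treat the effective covariance as the parameter, and fit the regression with the corresponding working covariance. The sample version of (4) is

$$\hat\Phi(T)=T-p\Big\{\sum_{i=1}^nW_{R_i}(T)\Big\}^{-1}. \tag{9}$$

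It is positive definite whenever there are more than $p$ complete cases. We define the *degrees-of-freedom (DF) estimator* by

$$\hat\Sigma_{DF}=\arg\min_T\Big\{\frac1n\sum_i\log\det T_{R_i}+S(\hat\Phi(T))\Big\}, \tag{10}$$

together with $\hat B_{DF}=\hat B(\hat\Phi(\hat\Sigma_{DF}))$ and $\hat\mu_{DF}=\hat B_{DF}'\bar x$. The only change from ML is that $\hat\Phi(T)$ replaces $T$ in the sum of squares. No model for the missingness mechanism is needed.

**Theorem 3.** *Under Assumption 1,*

$$\hat\Sigma_{DF}-\Sigma=O_P(n^{-1/2}),\qquad \hat\mu_{DF}-\mu=O_P(n^{-1/2}),$$

*and $(\hat B_{DF}-B)'x_0=O_P(n^{-1/2})$ for every $x_0$ as in Theorem 1. If $p=o(\sqrt n)$, then $\hat\Sigma_{DF}$ and $\hat\mu_{DF}$ differ from the ML estimates by $o_P(n^{-1/2})$.*

The proof is in Appendix ML. For one incomplete variable with $n_{obs}$ observed values, (10) divides the residual sum of squares by $n_{obs}-p$. With $p=1$, this is the unbiased ML-like estimator in von Hippel (2013). For nested patterns, (10) coincides with REML. For nonnested patterns it is a different estimator.

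## 2.2 Imputation-based estimates

An imputation is drawn from the normal distribution of the missing values given the observed values and parameters $(B,V)$. The MI estimate of $\mu$ averages the completed-data means over a fixed number $D$ of imputations.

Appendix ML shows that each completed-data mean equals

$$\hat\mu(V)+O_P(n^{-1/2}), \tag{11}$$

whether the imputation uses $\hat B(V)$ or a posterior draw of $B$ given $V$. So ML imputation inherits the bias of ML, and PD imputation inherits the bias of the PD estimator. Imputing from $\hat B_{DF}$ and $\hat\Phi(\hat\Sigma_{DF})$ gives a $\sqrt n$-consistent mean. We make no such claim for the covariance of the completed data; $\Sigma$ should be estimated by (10).

## 2.3 When the mean is biased

A family of patterns is *nested* if, of any two patterns, one contains the other. The simplest nonnested example has $q=2$. Let $B=0$, so that the predictors are irrelevant. Let $\Sigma$ have unit variances and correlation $\rho\ne0$, and let

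$$\begin{aligned}P(R=\{1\}\mid x,Y)&=\alpha(1+\eta\operatorname{sign}Y_1),\\ P(R=\{2\}\mid x,Y)&=\alpha(1+\eta\operatorname{sign}Y_2).\end{aligned} \tag{12}$$

Here $0<\alpha\le1/4$ and $0\le\eta\le1$. The remaining cases are complete, so $f=1-2\alpha$. Values are always MAR, and they are MCAR when $\eta=0$.

By the *standard estimators* we mean ML, REML, PD, ML imputation, and PD imputation.

**Theorem 4.** *Consider a family of patterns that includes the complete pattern.*

*(a) If the family is nested, or if missingness depends only on $x$, then the standard estimators of $\mu$ are consistent under Assumption 1.*

*(b) If the family is not nested, there are a $\Sigma$ and a MAR mechanism using only patterns in the family for which $a_{ML}\neq0$ and $a_{PD}\ne0$. If $p/n$ tends to a sufficiently small positive limit, each standard estimator converges in probability to a value other than $\mu$.*

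*(c) In example (12) with $\eta>0$, suppose $p/n$ tends to any limit in $(0,f)$. Then none of the standard estimators of $\mu$ is consistent. Further, keep the flat prior on $B$ but allow any prior on $\Sigma$, even one that depends on the data. If the posterior draws of $\Sigma$ are consistent, then the PD imputation estimate of $\mu$ is inconsistent.*

Appendix MAR gives the proof. In the univariate problem, a change of prior was enough to remove the bias. Part (c) shows that this remedy does not extend even to two variables.

The biases in example (12) are modest. With $\alpha=1/4$, $\eta=1$, and $\rho=-1/2$, the leading terms are $0.074\kappa$ under PD and $-0.029\kappa^2$ under ML. But they do not shrink as the sample grows at a fixed $\kappa$.

The bias can be larger when one variable is seldom observed. Appendix MAR gives an example with $\rho=0.8$ and half as many predictors as complete cases. There the fit that uses the true $\Sigma$ has a limiting bias of about $0.055$ standard deviations, which is the standard error of a mean of some 330 values.

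# 3 EFFICIENCY

In fixed dimension, ML is efficient under MCAR and remains valid under MAR. With many predictors, these two properties can conflict.

Consider example (12) with $\eta=0$. Given the predictors and patterns, the observed values follow a normal linear model. Call an estimator $\tilde\mu$ *regression equivariant* if adding $B_0'x_i$ to every $Y_i$ adds $B_0'\bar x$ to $\tilde\mu$. All the estimators above have this property.

For such an estimator, $\tilde\mu-\hat\mu(\Sigma)$ depends on the outcomes only through the GLS residuals. It is therefore conditionally independent of $\hat\mu(\Sigma)$, which is conditionally unbiased. So the conditional mean squared errors satisfy

$$\mathrm{MSE}(\tilde\mu)=\mathrm{MSE}(\hat\mu(\Sigma))+E\{|\tilde\mu-\hat\mu(\Sigma)|^2\mid x_i,R_i,\ i\le n\}.$$

If $\tilde\mu$ comes within $o_P(1/n)$ of the smallest conditional MSE, it must satisfy

$$\sqrt n\,\{\tilde\mu-\hat\mu(\Sigma)\}\to0\quad\text{in probability when }\eta=0. \tag{13}$$

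We call an estimator *fully efficient under MCAR* if it satisfies (13).

**Theorem 5.** *In example (12), suppose $p/n$ tends to a limit in $(0,f)$. Then REML is fully efficient under MCAR. If $\tilde\mu$ is any estimator that is fully efficient under MCAR, then for every $M$ there is an $h$ such that, when $\eta=h/\sqrt n$,*

$$\liminf_n P\big(\sqrt n\,|\tilde\mu-\mu|>M\big)\ge0.9.$$

The proof is in Appendix MAR. By Theorem 3, the DF estimator is uniformly $\sqrt n$-consistent, so it cannot be fully efficient under MCAR in this example. Theorem 5 shows that every estimator with the same guarantee shares this limitation.

# 4 CONCLUSION

We have examined ML, REML, and MI for a fixed number of incomplete normal variables and many normal predictors. With nested patterns, the univariate lesson carries over: estimated means are consistent, and adjusting the degrees of freedom repairs the variances. With nonnested patterns and MAR values, the means themselves can be biased. The bias is of smaller order under ML than under PD imputation, and a prior that gets the covariance right need not get the mean right. Replacing the covariance in the sum of squares by (9) gives $\sqrt n$-consistent estimates of both, over essentially the whole range of $p/n$ in which ML exists.

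Our results have limits. They do not cover nonnormal predictors, a growing number of incomplete variables, or shrinkage priors on the coefficients. We have not derived the limiting distribution or a standard error for the DF estimator when $p/n$ stays positive. Nor have we shown that its loss of efficiency is the smallest possible.

# APPENDIX GLS

This appendix proves Theorem 1. In all appendices, $n$ is large, and $c$ and $C$ are positive constants that are uniform under Assumption 1. They may depend on the compact set under discussion.

By equivariance, we may take $x=(1,z')'$ with $z$ standard normal, and fit $e$ in place of $Y$. The fitted coefficient is then $\hat b=\hat B-B$, and

$$\hat\mu-\mu=\hat b'\bar x+B'(\bar x-Ex).$$

The last term is $O_P(n^{-1/2})$ and does not depend on $V$.

**Step 1. Complete cases.** If $\ell$ is a nonzero polynomial of degree at most 2 in normal variables, then $P(|\ell|\le\varepsilon\|\ell\|_2)\le C\varepsilon^{1/2}$, whatever the dimension (Carbery and Wright 2001). Since $f\ge\delta$, every such polynomial in $(z,e)$ satisfies

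$$P(\text{the case is complete and }|\ell|\ge c\|\ell\|_2)\ge\delta/2. \tag{14}$$

Let $\Xi$ be the matrix with rows $(x_i',e_i')$. Let $\mathcal G$ be the event that:

- there are at least $p+\delta n/2$ complete cases;
- $\|\Xi\|\le C\sqrt n$;
- every submatrix with at least $p+\delta n/4$ rows has smallest singular value at least $c\sqrt n$.

We claim that $P(\mathcal G^c)\le e^{-cn}$. The first two conditions follow from standard binomial and Gaussian tail bounds.

For the third, fix a submatrix $\Xi_0$ with $k\ge p+\delta n/4$ rows and a unit vector $v=(v_0,v_1)$, where $v_0$ multiplies the constant. If $|v_1|$ is below a small constant, the second condition gives $|\Xi_0v|\ge c\sqrt n$. Otherwise the entries of $\Xi_0v$ are independent normals with variance at least $c$, so $P(|\Xi_0v|\le2\varepsilon\sqrt n)\le(C\varepsilon)^k$. Take a union bound over an $(\varepsilon/C)$-net of at most $(C/\varepsilon)^{p+q}$ vectors, and over at most $2^n$ sets of rows. The total is at most $C^n\varepsilon^{\delta n/4-q}$, which is exponentially small for small $\varepsilon$.

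**Step 2. The map $\Phi$.** Since $\bar W(T)\succeq fT^{-1}$, we have $(1-\kappa/f)T\preceq\Phi(T)\preceq T$. This gives the stated bounds.

Given $V$, start at $T=V$ and iterate $T\mapsto V+\kappa\bar W(T)^{-1}$. This map is increasing in the semidefinite order, and the iterates stay below $V/(1-\kappa/f)$. They converge to a solution of $\Phi(T)=V$. So $\Phi$ is onto.

To control derivatives, we extend all definitions to complex symmetric $T$ with $\operatorname{Re}T\succ0$. A prime denotes the transpose and a star the conjugate transpose. If $\operatorname{Re}T\succeq cI$, then $\|W_r(T)\|\le1/c$. We also have

$$\begin{aligned}W_r(T_2)-W_r(T_1)&=W_r(T_1)(T_1-T_2)W_r(T_2),\\ \operatorname{Re}W_r(T)&=W_r(T)(\operatorname{Re}T)W_r(T)^*.\end{aligned} \tag{15}$$

Suppose $T_1$ and $T_2$ are bounded, with $\operatorname{Re}T_j\succ0$ and $\operatorname{Re}\Phi(T_j)\succeq cI$. We claim that

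$$\|T_1-T_2\|\le C\|\Phi(T_1)-\Phi(T_2)\|. \tag{16}$$

Put $P_j=\operatorname{Re}T_j$, $K_j=\sqrt\kappa\,\bar W(T_j)^{-1}W_R(T_j)$, and $\Delta=T_1-T_2$. By (15),

$$E(K_jP_jK_j^*)=\kappa\operatorname{Re}\{\bar W(T_j)^{-1}\}=P_j-\operatorname{Re}\Phi(T_j)\preceq(1-c)P_j,$$

$$\Phi(T_1)-\Phi(T_2)=\Delta-E(K_1\Delta K_2').$$

By the Cauchy–Schwarz inequality, $\Delta\mapsto E(K_1\Delta K_2')$ contracts the norm $\|P_1^{-1/2}\Delta P_2^{-1/2}\|$ by the factor $1-c$. This proves (16). In particular, $\Phi$ is one-to-one on positive definite matrices, and bi-Lipschitz on compact sets.

**Step 3. Leaving out one case.** Given the compact set, choose a bounded complex neighborhood $\mathcal U$ on which $\operatorname{Re}T\succeq cI$ and $\operatorname{Re}\Phi(T)\succeq cI$. Fix $T\in\mathcal U$, and put $V=\Phi(T)$. Define

$$Z_i=(x_i'\otimes I_q,\ e_i),\qquad X_i=(x_i'\otimes I_q,\ 0),$$

$$G=\frac1n\sum_iZ_i'W_{R_i}(V)Z_i,\qquad A(T)=E\{Z'W_R(T)Z\}.$$

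By (14), $\operatorname{Re}A(T)\succeq cI$, and clearly $\|A(T)\|\le C$. On $\mathcal G$, the same bounds hold for $G$, even after two cases are deleted. If $\iota$ is the last coordinate vector, and coefficient matrices are stacked as vectors, then

$$G^{-1}\iota=\frac{1}{S(V)}\binom{-\hat b}{1},\qquad A(T)^{-1}\iota=\frac1{m(T)}\binom{-b(T)}{1}. \tag{17}$$

The last entry of each vector has real part at least $c$, on $\mathcal G$ in the case of $G$.

Let $F=(G+I/n)^{-1}$, and let $F_i$ be the same matrix with case $i$ omitted from $G$. Their norms never exceed $n$, and on $\mathcal G$ they are at most $C$. So their norms have bounded moments of every order. Since $F_i$ is independent of case $i$, the vector $Z_iF_iu$ also has bounded moments of every order, for any unit vector $u$.

Put

$$\Gamma_i=n^{-1}Z_iF_iZ_i',\qquad W_i^+=W_{R_i}(V+\Gamma_i).$$

Because $\operatorname{Re}\Gamma_i\succeq0$, the matrix $W_i^+$ is bounded. The Woodbury identity gives

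$$FZ_i'W_{R_i}(V)=F_iZ_i'W_i^+,\qquad F-F_i=-n^{-1}F_iZ_i'W_i^+Z_iF_i. \tag{18}$$

For the rest of this step and in Step 4, $O(\cdot)$ bounds the $L^2$ norm.

We use the inequality $\operatorname{Var}(g)\le\sum_iE|g-g_i|^2$, which holds whenever $g_i$ does not depend on case $i$ (Efron and Stein 1981). For unit vectors $u$ and $v$, (18) gives $u'(F-F_i)v=O(n^{-1})$. Hence

$$u'Fv=u'(EF_1)v+O(n^{-1/2}). \tag{19}$$

Next let $\Gamma_0=E\Gamma_1$, which is bounded. Given $F_1$, each entry of $n\Gamma_1$ is a quadratic form in $(1,z_1,e_1)$, with variance at most $C(p+q)\|F_1\|^2$. Its conditional mean is $\operatorname{tr}(F_1N)$ for a nonrandom $N$ of bounded norm. Deleting another case changes $F_1$ by a matrix of rank at most $q$, so it changes this trace by $O(1)$. The Efron–Stein inequality now gives

$$\Gamma_1=\Gamma_0+O(n^{-1/2}),\qquad W_1^+=W_{R_1}(T_0)+O(n^{-1/2}),\qquad T_0:=V+\Gamma_0. \tag{20}$$

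Take expectations in $I=F(G+I/n)$ and use (18):

$$I=E(F_1Z_1'W_1^+Z_1)+n^{-1}EF. \tag{21}$$

We draw two conclusions from (21).

First, multiply by $u'$ on the left and by $A(T_0)^{-1}v$ on the right. By (20) and Hölder's inequality, replacing $W_1^+$ with $W_{R_1}(T_0)$ costs $O(n^{-1/2})$. After that replacement the expectation factors, because $F_1$ is independent of case 1. Thus

$$\|EF_1-A(T_0)^{-1}\|\le Cn^{-1/2}. \tag{22}$$

Second, add the first $p$ diagonal $q\times q$ blocks of (21) and divide by $n$. This gives

$$\kappa I=E(n^{-1}X_1F_1Z_1'W_1^+)+O(n^{-1}).$$

Now $n^{-1}X_1F_1Z_1'=\Gamma_1-n^{-1}e_1\iota'F_1Z_1'=\Gamma_1+O(n^{-1})$. By (20), it follows that $\kappa I=\Gamma_0\bar W(T_0)+O(n^{-1/2})$. Equivalently,

$$\Phi(T_0)=V+O(n^{-1/2})=\Phi(T)+O(n^{-1/2}).$$

By (16), $T_0=T+O(n^{-1/2})$. Combining this with (19), (20), and (22), we obtain

$$u'Fv=u'A(T)^{-1}v+O(n^{-1/2}),\qquad \frac1n\sum_iW_i^+=\bar W(T)+O(n^{-1/2}). \tag{23}$$

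**Step 4. The mean.** We also need $\bar XF\iota$, where $\bar X=n^{-1}\sum_iX_i$ is random. By (18),

$$X_1F\iota=X_1F_1\iota-(n^{-1}X_1F_1Z_1')\,W_1^+Z_1F_1\iota=O(1). \tag{24}$$

Let $\bar X_1=\bar X-X_1/n$. It is independent of case 1, and its norm has bounded moments. So

$$\bar XF\iota-\bar X_1F_1\iota=\bar X_1(F-F_1)\iota+n^{-1}X_1F\iota=O(n^{-1}),$$

and $\bar XF\iota$ has variance at most $C/n$.

Its expectation equals that of (24). By (20) and (22), this is

$$(EX)A(T_0)^{-1}\iota-\Gamma_0\,E\{W_R(T_0)Z\}\,A(T_0)^{-1}\iota+O(n^{-1/2}).$$

The matrix $E\{W_R(T_0)Z\}$ consists of the rows of $A(T_0)$ that belong to the constant predictor. So the second term is zero, and

$$\bar XF\iota=(EX)A(T)^{-1}\iota+O(n^{-1/2}). \tag{25}$$

**Step 5. Uniformity.** The remainders in (23) and (25) are holomorphic in $T$, with mean square at most $C/n$ at each point of $\mathcal U$. On a smaller neighborhood, a holomorphic function and each of its derivatives are bounded by a constant times its $L^2(\mathcal U)$ norm. So the remainders and their derivatives are uniformly $O_P(n^{-1/2})$.

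On $\mathcal G$, we have $\|F-G^{-1}\|\le C/n$. Theorem 1 now follows from (17) and Cauchy's estimates. The same estimates show that $m$, $\beta$, and $L$ have uniformly bounded derivatives on compact sets. ∎

# APPENDIX ML

This appendix proves Theorems 2 and 3 and equation (11).

**Step 1. The population deviance.** Fix $b$ and $T$, with $T$ in a compact set. Compare the true distribution of the observed data with the one in which $e\mid x\sim N(b'x,T)$, keeping the same mechanism. Under MAR, the mechanism cancels from the likelihood ratio. So the excess of the expected deviance at $(b,T)$ over its value at $(0,\Sigma)$ is twice a Kullback–Leibler divergence. In particular, $b(\Sigma)=0$.

The divergence is at least the squared Hellinger distance. Keeping only the complete cases, it is at least

$$E\{1_{\text{complete}}\,(e^{\ell/2}-1)^2\},$$

where $\ell$ is the complete-data log likelihood ratio. This $\ell$ is a polynomial of degree at most 2 in $(z,e)$. Its quadratic part in $e$ is $\tfrac12e'(\Sigma^{-1}-T^{-1})e$, so $\|\ell\|_2\ge c\|T-\Sigma\|$ for every $b$. By (14),

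$$L(T)-L(\Sigma)\ge c\|T-\Sigma\|^2. \tag{26}$$

**Step 2. The sample criteria.** Let $\hat L_{ML}(T)$ and $\hat L_{PD}(T)$ be the ML and REML criteria evaluated at $V=\Phi(T)$. Let $\hat L_{DF}(T)$ be the criterion in (10), and put $L_{DF}=L$. We claim that, for each of the three,

$$\sup\|\nabla\hat L_*-\nabla L_*\|=O_P(n^{-1/2})\quad\text{on compact sets}. \tag{27}$$

For ML, this follows from Theorem 1, the convergence of the pattern frequencies, and the identity

$$\det\Phi(T)_r=\det T_r\cdot\det\{I-\kappa W_r(T)\bar W(T)^{-1}\}.$$

For DF, the pattern frequencies give $\hat\Phi-\Phi=O_P(n^{-1/2})$ uniformly on a complex neighborhood. On $\mathcal G$, the fit is holomorphic and bounded in $V$ there. So Theorem 1, including its derivative bounds, also holds with $\hat\Phi$ in place of $\Phi$.

For REML, note that $\det G=S\det H$. Hence, on $\mathcal G$, the gradients of $n^{-1}\log\det H$ and $n^{-1}\log\det(G+I/n)$ differ by $O(n^{-1})$. By (15) and (18),

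$$d\Big\{\frac1n\sum_i\log\det V_{R_i}+\frac1n\log\det(G+I/n)\Big\}=\operatorname{tr}\Big(\frac1n\sum_iW_i^+\,dV\Big).$$

By (23), the right side is $\operatorname{tr}(\bar W\,dV)$ up to an error of order $n^{-1/2}$. Since $dV=dT+\kappa\bar W^{-1}(d\bar W)\bar W^{-1}$, we have

$$\operatorname{tr}(\bar W\,dV)=d\{E\log\det T_R+\kappa\log\det\bar W\}.$$

Together with (5), this proves (27).

**Step 3. Confinement to a compact set.** On $\mathcal G$, the complete cases alone give $S(V)\ge c\operatorname{tr}V^{-1}$ and $H(V)\succeq cI_p\otimes V^{-1}$. In the population, (14) gives $m(T)\ge c\operatorname{tr}T^{-1}$, and $\bar W(T)\succeq fT^{-1}$. Both $\Phi(T)$ and, on $\mathcal G$, $\hat\Phi(T)$ lie between $cT$ and $T$.

Write $\lambda_-$ and $\lambda_+$ for the extreme eigenvalues of $T$. Every incomplete pattern has $\log\det T_r\ge-q\log^+(1/\lambda_-)$, while

$$\log\det T\ge\log^+\lambda_+-q\log^+(1/\lambda_-).$$

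The complete pattern has weight at least $\delta/2$, even after we subtract $\kappa$ for REML. Therefore all three population criteria, and on $\mathcal G$ all three sample criteria, are at least

$$\psi(T)=c\,(1/\lambda_-+\log^+\lambda_+)-C.$$

They are also bounded above near $\Sigma$. So all their minimizers lie in a fixed compact convex set.

In the coordinates $V=\Phi(T)$, the posterior density is proportional to the prior times $\exp(-n\hat L_{PD}/2)$. For a large fixed $n_1$, the prior times $\exp(-n_1\psi/2)$ is integrable. The unnormalized posterior mass of $\{\psi>M\}$ is thus at most $Ce^{-(n-n_1)M/2}$, while that of a ball around $\Sigma$ is at least $e^{-Cn}$. For large $M$, posterior draws lie in the compact set $\{\psi\le M\}$ with probability tending to one.

**Step 4. Proof of Theorem 3.** By (26), (27), and Step 3,

$$0\ge\hat L_{DF}(\hat\Sigma_{DF})-\hat L_{DF}(\Sigma)\ge c\|\hat\Sigma_{DF}-\Sigma\|^2-O_P(n^{-1/2})\|\hat\Sigma_{DF}-\Sigma\|.$$

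This gives the rate for $\hat\Sigma_{DF}$. The rates for the mean and coefficients follow from Theorem 1 with $\hat\Phi$, because $b(\Sigma)=0$ and $b$ is Lipschitz.

For the last assertion, the gradients of criteria (6) and (10) differ by $O_P(\kappa)$ on compact sets. Near $\Sigma$, the Hessian of (10) is bounded below with probability tending to one, by (26) and Theorem 1. So the two minimizers, and the two fitted means, differ by $O_P(\kappa)$. ∎

**Step 5. Proof of Theorem 2.** For ML and REML, part (a) follows from (27), Step 3, and Theorem 1.

For PD, the prior and the Jacobian of $\Phi$ are bounded above and below on the compact set, and $L_{PD}$ is uniformly Lipschitz there. The posterior mass of $\{L_{PD}>\min L_{PD}+\varepsilon\}$ therefore tends to zero, by comparison with a small ball around a minimizer. Drawing $B$ adds $O_P(n^{-1/2})$ to the mean, since $\|H^{-1}\|$ and $|\bar x|$ are bounded on $\mathcal G$.

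For part (b), write $L_*=L+\Pi$. The first three derivatives of $\Pi$ are $O(\kappa)$. By (26), for small $\kappa$ every minimizer is within $O(\kappa)$ of $\Sigma$, and $L_*$ is uniformly strongly convex on a fixed ball around $\Sigma$. Outside that ball, $L_*$ exceeds its minimum by a fixed amount. So $T_\kappa$ is unique, and on the compact set

$$c\|T-T_\kappa\|^2\le L_*(T)-L_*(T_\kappa)\le C\|T-T_\kappa\|^2.$$

The argument of Step 4 gives $\hat T-T_\kappa=O_P(n^{-1/2})$ for ML and REML. For PD, the same two bounds and (27) place the posterior density of $\sqrt n(T-T_\kappa)$ between Gaussian bounds with $O_P(1)$ coefficients. That distribution is therefore tight.

Finally, Taylor's theorem gives

$$T_\kappa-\Sigma=-\mathcal I^{-1}\nabla\Pi(\Sigma)+O(\kappa\|\nabla\Pi(\Sigma)\|).$$

For PD, $\Pi=\kappa\log\det\bar W$. For ML, $E\operatorname{tr}(W_R\bar W^{-1})=q$, so

$$\Pi=-\kappa q-\tfrac12\kappa^2E\operatorname{tr}\{(W_R\bar W^{-1})^2\}+O(\kappa^3),$$

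and this expansion may be differentiated. Substituting into $\beta(T_\kappa)$ gives (8). ∎

**Step 6. Proof of (11).** Given $(B,V)$ and the observed data, with $V$ in a compact set, the completed-data mean has variance $O(n^{-1})$ and expectation

$$\frac1n\sum_i\{B'x_i+VW_{R_i}(V)(Y_i-B'x_i)\}.$$

At $B=\hat B(V)$ this equals $\hat\mu(V)$, by the normal equation for the constant. On $\mathcal G$, the expression is affine in $B$ with a coefficient of bounded norm. So a posterior draw of $B$ changes it by $O_P(n^{-1/2})$. ∎

# APPENDIX MAR

This appendix proves Theorems 4 and 5.

**Proof of Theorem 4(a).** If missingness depends only on $x$, then $E\{W_R(T)e\mid x\}=0$. So $\beta$ is identically zero.

If the patterns are nested, order the variables so that every pattern is an initial segment. Write $T^{-1}=\Lambda'\operatorname{diag}(1/d_j)\Lambda$, with $\Lambda$ unit lower triangular. Let $f_j=P(j\in R)$. Then $\bar W=\Lambda'\operatorname{diag}(f_j/d_j)\Lambda$, and

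$$L(T)=\sum_j\{f_j\log d_j+m_j(\Lambda_j)/d_j\},\qquad m_j(\Lambda_j)=\min_v E\{1_{j\in R}(\Lambda_je-v'x)^2\},$$

where $\Lambda_j$ is row $j$. Neither added term in (7) depends on $\Lambda$, and $\beta$ depends only on $\Lambda$.

Applying (26) to one row at a time shows that each $m_j$ exceeds its minimum by at least $c$ times the squared error in $\Lambda_j$. So Theorem 2(a) forces $\hat\Lambda$ toward its true value, and $\beta(\hat T)\to0$. ∎

The sample version of this factorization shows that (10) and REML both fit the successive least squares regressions. Both divide the $j$th residual sum of squares by the number of observed values minus $p$. This is the equivalence noted in Section 2.1.3.

**Proof of Theorem 4(c).** Put $\tau=\alpha\eta\sqrt{2/\pi}$ and $\bar\alpha=1-\alpha$. Since $(e,R)$ is independent of $z$, we have $\beta(T)=\bar W(T)^{-1}E\{W_R(T)e\}$. Direct calculation gives

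$$E\{W_R(T)e\}=\frac{\tau}{\det T}\Big\{(T_{12}-\rho T_{11})\binom{-T_{12}/T_{11}}{1}+(T_{12}-\rho T_{22})\binom{1}{-T_{12}/T_{22}}\Big\}. \tag{28}$$

The two vectors are linearly independent, and $\rho\neq0$. So for $\eta>0$, we have $\beta(T)=0$ if and only if $T$ is a multiple of $\Sigma$.

We now show that no multiple of $\Sigma$ is a stationary point of either criterion in (7). Let $T$ have variances $t$ and correlation $s$. The eigenvalues of $\bar W$ are $(\bar\alpha\pm\alpha s)/\{t(1\pm s)\}$. Both coordinates of $\beta$ equal

$$\tau(s-\rho)/(\bar\alpha+\alpha s). \tag{29}$$

The sign terms in (12) are odd in $e$, so they do not affect $E(e'W_Re)$. Hence

$$L=2\bar\alpha\log t+f\log(1-s^2)+Q(s)/t,$$

where

$$Q(s)=f\Big(\frac{1+\rho}{1+s}+\frac{1-\rho}{1-s}\Big)+2\alpha-\frac{2\tau^2(s-\rho)^2}{(1+s)(\bar\alpha+\alpha s)}.$$

Note that $Q(\rho)=2\bar\alpha$ and $Q'(\rho)=2f\rho/(1-\rho^2)$. Define

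$$\Delta_0=\bar\alpha^2-\alpha^2s^2,\qquad\Delta_1=(\bar\alpha-\kappa)^2-\alpha^2s^2,\qquad\Delta_2=\Delta_0-\kappa(\bar\alpha-\alpha s^2).$$

All three are positive for $\kappa<f$. The criteria (7) become

$$\begin{aligned}L_{PD}&=L+\kappa\{\log\Delta_0-\log(1-s^2)-2\log t\},\\ L_{ML}&=L+f\log\Delta_1+2\alpha\log\Delta_2-\log\Delta_0.\end{aligned}$$

At $s=\rho$, stationarity in $t$ requires $t=\bar\alpha/(\bar\alpha-\kappa)$ for PD and $t=1$ for ML. At those points,

$$\begin{aligned}\frac{\partial L_{PD}}{\partial s}&=\frac{2\kappa\rho\alpha f(\bar\alpha+\alpha\rho^2)}{\bar\alpha(1-\rho^2)\Delta_0},\\[4pt] \frac{\partial L_{ML}}{\partial s}&=-\frac{2\kappa^2\rho\alpha^2f\{\bar\alpha(\bar\alpha-\kappa)+\alpha\rho^2(2\bar\alpha+\alpha-\kappa)\}}{\Delta_0\Delta_1\Delta_2}.\end{aligned}\tag{30}$$

Neither derivative vanishes for $0<\kappa<f$. So $\beta$ is bounded away from zero on the compact set of minimizers. Theorem 2(a) and (11) give inconsistency for ML, REML, PD, and ML imputation.

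For PD imputation, an average of $D$ conditionally independent, identically distributed terms has second moment at least $1/D$ times that of one term. On the compact set, the terms $\beta(\hat T)$ are bounded. So their average cannot tend to zero either.

Finally, suppose the posterior draws of $\Sigma$ are consistent. By Theorem 1 and (11), the bias tends to $\beta(\Phi^{-1}(\Sigma))$. If $\Phi^{-1}(\Sigma)$ were a multiple of $\Sigma$, then $\bar W(\Sigma)=f\Sigma^{-1}+\alpha I$ would be a multiple of $\Sigma^{-1}$. That is impossible when $\rho\ne0$. ∎

**Proof of Theorem 4(b).** First take example (12) with $\eta>0$ and $\kappa$ small. The unique minimizer is invariant under exchange of the two variables, so it has the form used above. After minimizing $L$ over $t$, its second derivative in $s$ at $\rho$ is

$$\omega=\frac{2f(1+\alpha\rho^2/\bar\alpha)}{(1-\rho^2)^2}-\frac{4\tau^2}{(1+\rho)(\bar\alpha+\alpha\rho)},$$

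which is positive by (26). To leading order, $s-\rho$ is the derivative in (30) divided by $-\omega$. By (29), $a_{ML}$ and $a_{PD}$ are nonzero. These formulas also give the numerical coefficients in Section 2.3.

In general, choose nonnested patterns $r$ and $r'$, with $j\in r\setminus r'$ and $k\in r'\setminus r$. Let $B=0$. Give $Y_j$ and $Y_k$ correlation $\rho$, and make the other variables independent standard normals. Assign patterns $r$ and $r'$ with the probabilities in (12), using $Y_j$ and $Y_k$. Let the remaining cases be complete.

Both criteria are invariant under changing the sign of any other variable. For small $\kappa$, their unique minimizers therefore have zero covariances involving those variables. On such matrices, each criterion is the bivariate criterion plus terms that do not involve the $(j,k)$ block. So coordinates $j$ and $k$ of the mean have the bivariate bias. Theorem 2(b) and (11) complete the proof. ∎

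**A seldom observed variable.** Keep the same $B$ and $\Sigma$ as in (12). With probability $1-2f$, observe only $Y_1$. Otherwise observe $Y_2$, and also observe $Y_1$ if $Y_2<0$.

Consider the limiting bias $\beta(T)$ at $T=\Phi^{-1}(\Sigma)$, and let $f\to0$ with $\kappa/f<1$ fixed. We have $\bar W=\operatorname{diag}(1/T_{11},0)+O(f)$ and $\bar W_{22}=f\{(T^{-1})_{22}+1/T_{22}\}$. Hence $T\to\Sigma+\operatorname{diag}(0,g)$, where

$$\frac g{1+g}+\frac g{1-\rho^2+g}=\frac\kappa f.$$

The bias of the second mean tends to the limit of $E(W_Re)_2/\bar W_{22}$, which is

$$\sqrt{\frac2\pi}\;\frac{\rho^2g}{2-\rho^2+2g}.$$

For $\rho=0.8$ and $\kappa/f=1/2$, we get $g\approx0.187$ and a bias of about $0.055$.

**Proof of Theorem 5.** When $\eta=0$, we have $m(T)=\operatorname{tr}\{\bar W(T)\Sigma\}$, and

$$\nabla L_{PD}(T)=E\big[W_R(T)\{\Phi(T)-\Sigma\}W_R(T)\big].$$

Multiply by $\Phi(T)-\Sigma$ and take the trace. Because $f>0$, the gradient vanishes only if $\Phi(T)=\Sigma$. So the REML estimate of $\Sigma$ is consistent. Also $\beta\equiv0$, so by Theorem 1 the derivative of $\hat\mu(V)$ is uniformly $O_P(n^{-1/2})$. Thus REML satisfies (13).

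Now let $\eta=h/\sqrt n$. For one case, the likelihood ratio against $\eta=0$ is $1+\eta\xi$, where $\xi$ is bounded and has mean zero. The ratio for the whole sample has second moment at most $e^{Ch^2}$. So convergence in probability under $\eta=0$ carries over, and (13) continues to hold.

The map $\Phi$ does not depend on $\eta$. By (28) and the end of the proof of Theorem 4(c), $\beta(\Phi^{-1}(\Sigma))=\eta\beta_1$, where $\beta_1$ has a nonzero limit. Theorem 1 then gives

$$\sqrt n(\tilde\mu-\mu)=h\beta_1+O_P(1),$$

and the limiting bound on the last term does not depend on $h$. Taking $h$ large proves the theorem. ∎

# TABLES

Table 1. Estimators under Assumption 1

| Estimator | Limiting criterion | Limiting bias of the mean |
|:--|:--|:--|
| ML, ML imputation | $L+E\log\det(I-\kappa W_R\bar W^{-1})$ | $\kappa^2a_{ML}+O(\kappa^3)$ for small $\kappa$ |
| REML, PD, PD imputation | $L+\kappa\log\det\bar W$ | $\kappa a_{PD}+O(\kappa^2)$ for small $\kappa$ |
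| DF | $L$ | 0 |

*Note.* All three biases are zero if the patterns are nested or if missingness depends only on the predictors.

# REFERENCES

Ajanki, O. H., L. Erdős, and T. Krüger. 2019. "Stability of the Matrix Dyson Equation and Random Matrices with Correlations." *Probability Theory and Related Fields* 173:293–373.

Anderson, T. W. 1957. "Maximum Likelihood Estimates for a Multivariate Normal Distribution When Some Observations Are Missing." *Journal of the American Statistical Association* 52:200–203.

Carbery, A., and J. Wright. 2001. "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$." *Mathematical Research Letters* 8:233–248.

Celentano, M., and M. J. Wainwright. 2023. "Challenges of the Inconsistency Regime: Novel Debiasing Methods for Missing Data Models." arXiv:2309.01362.

Collins, L. M., J. L. Schafer, and C.-M. Kam. 2001. "A Comparison of Inclusive and Restrictive Strategies in Modern Missing Data Procedures." *Psychological Methods* 6:330–351.

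Demirtas, H., S. A. Freels, and R. M. Yucel. 2008. "Plausibility of Multivariate Normality Assumption When Multiply Imputing Non-Gaussian Continuous Outcomes: A Simulation Assessment." *Journal of Statistical Computation and Simulation* 78:69–84.

Efron, B., and C. Stein. 1981. "The Jackknife Estimate of Variance." *Annals of Statistics* 9:586–596.

El Karoui, N., D. Bean, P. J. Bickel, C. Lim, and B. Yu. 2013. "On Robust Regression with High-Dimensional Predictors." *Proceedings of the National Academy of Sciences* 110:14557–14562.

Hardt, J., M. Herke, and R. Leonhart. 2012. "Auxiliary Variables in Multiple Imputation in Regression with Missing X: A Warning against Including Too Many in Small Sample Research." *BMC Medical Research Methodology* 12:184.

Harville, D. A. 1974. "Bayesian Inference for Variance Components Using Only Error Contrasts." *Biometrika* 61:383–385.

Helton, J. W., R. Rashid Far, and R. Speicher. 2007. "Operator-Valued Semicircular Elements: Solving a Quadratic Matrix Equation with Positivity Constraints." *International Mathematics Research Notices* 2007:rnm086.

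Jiang, K., R. Mukherjee, S. Sen, and P. Sur. 2022. "A New Central Limit Theorem for the Augmented IPW Estimator: Variance Inflation, Cross-Fit Covariance and Beyond." arXiv:2205.10198.

Kackar, R. N., and D. A. Harville. 1981. "Unbiasedness of Two-Stage Estimation and Prediction Procedures for Mixed Linear Models." *Communications in Statistics—Theory and Methods* 10:1249–1261.

Kim, J. K. 2004. "Finite Sample Properties of Multiple Imputation Estimators." *Annals of Statistics* 32:766–783.

Kline, P., R. Saggio, and M. Sølvsten. 2020. "Leave-Out Estimation of Variance Components." *Econometrica* 88:1859–1898.

Patterson, H. D., and R. Thompson. 1971. "Recovery of Inter-Block Information When Block Sizes Are Unequal." *Biometrika* 58:545–554.

Rubin, D. B. 1976. "Inference and Missing Data." *Biometrika* 63:581–592.

Rubin, D. B. 1987. *Multiple Imputation for Nonresponse in Surveys.* New York: Wiley.

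Silverstein, J. W., and Z. D. Bai. 1995. "On the Empirical Distribution of Eigenvalues of a Class of Large Dimensional Random Matrices." *Journal of Multivariate Analysis* 54:175–192.

Sur, P., and E. J. Candès. 2019. "A Modern Maximum-Likelihood Theory for High-Dimensional Logistic Regression." *Proceedings of the National Academy of Sciences* 116:14516–14525.

von Hippel, P. T. 2013. "The Bias and Efficiency of Incomplete-Data Estimators in Small Univariate Normal Samples." *Sociological Methods & Research* 42:531–558. arXiv:1204.3132.

von Hippel, P. T. 2016. "New Confidence Intervals and Bias Comparisons Show That Maximum Likelihood Can Beat Multiple Imputation in Small Samples." *Structural Equation Modeling* 23:422–437. arXiv:1307.5875.

Wang, N., and J. M. Robins. 1998. "Large-Sample Theory for Parametric Multiple Imputation Procedures." *Biometrika* 85:935–948.

Yuan, K.-H., F. Yang-Wallentin, and P. M. Bentler. 2012. "ML versus MI for Missing Data with Violation of Distribution Conditions." *Sociological Methods & Research* 41:598–629.
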